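# Information Source Localization in Every Bounded-Degree Network with Sparse Protectors and Two Versions of the Anti-Information

Claude

*Autonomous unpublished manuscript*

**Abstract: Guarantees for locating an information source from one snapshot have required special topologies, mostly trees, and the snapshot becomes useless once everyone is infected. We show that passive protectors can remove both limitations. Consider Susceptible-Infected spreading with unit-rate exponential delays on any finite connected graph of bounded degree. Make each node a protector independently with an arbitrarily small probability $p$. A protector stays dormant until a message reaches it, and then spreads one of two versions of the anti-information, chosen by a fair coin. We give a polynomial-time estimator that sees one snapshot and the protector placement, and whose distance from the source has an exponential tail. The bound depends only on $p$ and the maximum degree. It holds for every source and simultaneously at all times, including after the spreading has ended, with no prior and no timestamps. The second version is necessary. With one version and $p<0.29$, there are $n$-node graphs of maximum degree three on which every estimator using the final snapshot errs by $\Omega(\log n/\log\log n)$ with constant probability. If each protector also reports which neighbor woke it, one version suffices, at any known anti-information rate at least that of the information.**

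**Index Terms: Information source localization, epidemic diffusion model, protectors, electrical networks.**

## I. INTRODUCTION

A rumor or a virus spreads from an unknown node, and an observer later sees whom it has reached. Shah and Zaman [2], [3] showed that on regular trees this snapshot identifies the source with probability bounded away from zero. No such guarantee can hold for all networks and all observation times. On a finite network every node is eventually infected, whichever node started.

Choi, Moon, Shin and Yi [1] proposed that the observer intervene by installing *protectors*, dormant agents that spread anti-information once they are reached. They asked how much this helps to find the source. For one protector on a regular tree, they found no asymptotic gain for maximum likelihood, and a gain when a prior places the source near the protector. Their evidence for general topologies is experimental. This leaves a basic question: *can a sparse set of protectors make the source localizable on an arbitrary network, with no prior?*

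We answer it for bounded-degree networks, exponential delays and independently placed protectors.

1) **Two versions suffice (Theorem 1).** Suppose the anti-information has the same rate as the information and comes in two distinguishable versions. For any small protector density $p$, one snapshot locates the source within distance $O(p^{-2}\log(1/(p\delta)))$ with probability $1-\delta$. The implied constant depends only on the maximum degree.

2) **One version does not (Theorem 2).** With a single version at that rate and small fixed $p$, the worst-case error from the final snapshot of an $n$-node network is $(\log n)^{1-o(1)}$. One bit in the anti-information therefore separates bounded from unbounded error.

3) **Faster protectors (Theorem 3).** If each protector reports which neighbor woke it, a single version gives bounded error for every known anti-information rate at least that of the information.

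The main difficulty is that the source may have exponentially many rivals at a given distance, in a graph with no usable structure. We sort the rivals by electrical resistance. If the resistance between the neighborhoods of two candidates is small, the protectors reveal which neighborhood was reached first, reliably enough for a union bound. If it is large, we prefer the candidate electrically closer to a fixed reference node. This second rule uses no data. It works because the protectors prevent the information from making electrical progress toward any fixed node.

**Related work.** Confidence sets of bounded size are known for diffusion on regular trees and for randomly growing trees [4]–[6], and recently for such trees observed with random extra edges [9]. Zhu and Ying obtained bounded distance error on trees [7] and guarantees on Erdős–Rényi graphs [8]. Goenka, Keevash and Przybyłowski [10] treat random walk traces on transitive graphs. Dawkins, Li and Xu [11] construct valid confidence sets on every network, but their guarantee concerns coverage and does not bound the size. To our knowledge, no earlier single-snapshot scheme has bounded error on all bounded-degree graphs.

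Other approaches use timestamps [12] or a time series of tests [13]. With a common clock our problem would be easy, since the first protector woken is near the source. It would also be easy if that protector's name were relayed to everyone. Our snapshot has only four states per node. Probabilistic packet marking [14] has a similar aim and can work with one bit [15], but it uses many packets, whereas we have one cascade. Our one-version dynamics is first passage percolation in a hostile environment [16], [17], which has been studied for survival and coexistence.

We borrow three ideas. Lemma 3 adapts Lyons' capacity bound for percolation on trees [18]. Our score is a least-squares ranking from edge comparisons, as in [20]. We combine pairwise tests into an estimator in the manner of Le Cam and Birgé [19].

## II. SYSTEM MODEL

### A. Information Spreading Model

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge3$. Write $d$ for graph distance and $B(u,r)$ for the closed ball, so that $|B(u,r)|\le2\Delta^r$. Fix $p\in(0,1/2]$ and put $q=1-p$.

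**Protectors.** Each node $x$ independently receives a mark $\chi(x)\in\{0,1,2\}$ with probabilities $q,\ p/2,\ p/2$. Nodes with nonzero marks are protectors. The source $v^*$ is a fixed unknown node, not depending on the marks.

**Spreading.** The edges carry independent exponential delays $\tau_e$ of rate one, independent of the marks. Node $x$ is *reached* at time $T(x)$, the least total delay of a path from $v^*$ to $x$. The minimizing paths are almost surely unique and form a tree. Let $\mathrm{par}(x)$ and $\mathrm{dep}(x)$ be the parent and depth of $x$ in this tree.

A node is *susceptible* until it is reached. It then takes a permanent state, which it transmits:

- The source is *infected*, whatever its mark.
- Any other protector $x$ becomes *protected with version $\chi(x)$*.
- Every remaining node copies the state of its parent.

Thus a protector wakes at the first message of any kind. With one protector this is the passive diffusion of [1]. The *one-version model* is obtained by identifying marks 1 and 2, and the corresponding states.

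Let $I_t$ be the infected set at time $t\in[0,\infty]$, and let $I=I_\infty$. A node is in $I$ exactly when its tree path has no protector after $v^*$. Hence

$$P(x\in I\mid\tau)=q^{\mathrm{dep}(x)}\le q^{d(v^*,x)}.\tag{1}$$

The observer knows $G$, $p$ and the marks, and sees the states at one time $t$. The value of $t$ is not given.

### B. Electrical Notation

For $f:V\to\mathbb R$, let $Lf(x)=\sum_{y\sim x}(f(x)-f(y))$ and $\mathcal E(f)=\sum_{xy\in E}(f(x)-f(y))^2$. Sums over $xy\in E$ count each edge once, and sums over $(x,y)$ count both orientations. We write $\langle\cdot,\cdot\rangle$ for the standard inner product on $\mathbb R^V$ and $\mathbf 1_o$ for the unit mass at $o$.

If $\nu:V\to\mathbb R$ has sum zero, solve $Lf=\nu$. Define the *current* $\theta(x,y)=f(y)-f(x)$ and the Hilbert norm $\|\nu\|^2=\langle f,\nu\rangle$. Summation by parts gives, for every $\phi:V\to\mathbb R$,

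$$\sum_{xy\in E}\theta(x,y)^2=\|\nu\|^2,\qquad \sum_{xy\in E}\theta(x,y)\big(\phi(y)-\phi(x)\big)=\langle\phi,\nu\rangle.\tag{2}$$

Fix any reference node $o$, independently of the marks and delays. For a node $u$ and an integer $r\ge0$, let $g_{u,r}$ be the unique function that vanishes on $B(u,r)$ and satisfies $Lg_{u,r}=\mathbf 1_o$ outside it. The maximum principle gives $g_{u,r}\ge0$. Therefore

$$\mu_{u,r}=\mathbf 1_o-Lg_{u,r}$$

is a probability measure on $B(u,r)$, namely the hitting distribution of a random walk from $o$. Put

$$h_r(u)=g_{u,r}(o)=\|\mathbf 1_o-\mu_{u,r}\|^2,$$

the effective resistance between $o$ and the ball. Expanding the square yields

$$\|\mu_{v,r}-\mu_{u,r}\|^2=h_r(v)-h_r(u)+2\langle g_{u,r},\mu_{v,r}\rangle.\tag{3}$$

### C. Source Estimator

**Readings.** For an oriented edge $(x,y)$, let $J(x,y)$ be the event that $\chi(y)=0$, $\chi(x)=1$, and all other neighbors of $y$ have mark 2. Its probability is

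$$\rho_y=q(p/2)^{\deg y}\ge\rho:=q(p/2)^\Delta.$$

Define

$$Y_t(x,y)=\rho_y^{-1}\,\mathbb I\{J(x,y)\text{ holds, and $x,y$ are reached and in the same state at time }t\}.$$

**Parameters.** Set

$$\sigma=\frac1{e^2\Delta},\qquad K=\Delta^2+1,\qquad \varepsilon=\frac{\sigma p}{16\ln(2\Delta)},\qquad \sqrt\eta=\frac{\sigma\rho}{4K(1+\ln\Delta)}.\tag{4}$$

**Pairwise comparison.** For $u\ne v$, let $r=\lfloor\varepsilon\, d(u,v)\rfloor$ and $\nu=\mu_{v,r}-\mu_{u,r}$, and let $\theta$ be the current of $\nu$.

- If $\|\nu\|^2\le\eta$, the pair is *thick*. Then $u$ *beats* $v$ when $\sum_{(x,y)}\theta(x,y)Y_t(x,y)>0$.
- If $\|\nu\|^2>\eta$, the pair is *thin*. Then $u$ *beats* $v$ when $h_r(u)<h_r(v)$.

Two nodes never beat each other, and no node beats itself. The estimator is

$$\hat v_t\in\arg\min_{u\in I_t}\ \max\{d(u,v):v\in I_t,\ u\text{ does not beat }v\},\tag{5}$$

with ties broken by a fixed order. Computing it takes polynomially many linear systems of size at most $n$.

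## III. MAIN RESULTS

### A. Two Versions of the Anti-Information

**Theorem 1.** *For every $\Delta\ge3$ there is $C=C(\Delta)$ with the following property. In the model of Section II, for every finite connected graph with degrees at most $\Delta$, every $p\in(0,1/2]$, every source $v^*$ and every integer $k\ge1$,*

$$P\Big(\sup_{0\le t\le\infty}d(\hat v_t,v^*)\ge k\Big)\le C\,p^{-2\Delta-3}\,e^{-p^2k/C}.$$

We note three consequences and limits.

(a) Take $k=O_\Delta(p^{-2}\log(1/(p\delta)))$. With probability $1-\delta$, the ball $B(\hat v_t,k)$ contains the source at all times. For fixed $p$ and $\Delta$, this confidence set has size polynomial in $1/\delta$, independent of $n$.

(b) The exponential form of the tail is optimal. On a path with $k+1$ nodes, there is no protector with probability $q^{k+1}$, and then both endpoints produce the same final snapshot. For one of these two sources, any estimator errs by at least $k/2$ with probability at least $q^{k+1}/2$. So the density cannot tend to zero if the error is to stay bounded on all graphs.

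(c) The theorem bounds the distance to the source. It does not assert a high probability of exact detection, and the constants are not optimized.

### B. One Version of the Anti-Information

**Theorem 2.** *Let $\Delta\ge3$ and $p\in(0,1/2]$ satisfy $(\Delta-1)(1-p)^2>1$. There are $c=c(\Delta,p)>0$ and arbitrarily large connected graphs of maximum degree $\Delta$ with the following property. In the one-version model, for every possibly randomized estimator $\hat v$ based on the marks and the final snapshot, some source $v^*$ satisfies*

$$P\Big(d(\hat v,v^*)\ge c\,\frac{\log n}{\log\log n}\Big)\ge c.$$

For $\Delta=3$ this covers every $p<0.29$. The order is nearly sharp: by (1), with probability $1-\delta$ all infected nodes are within distance $p^{-1}\ln(n/\delta)$ of the source. Without protectors, the final snapshot of a path forces an error of order $n$. For fixed small $p$, the worst-case error is therefore $\Theta(n)$ with no anti-information, $(\log n)^{1-o(1)}$ with one version, and $O(1)$ with two.

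### C. Faster Protectors That Report

Now use one version, and let protected nodes transmit at a known rate $\lambda\ge1$. A message sent by $x$ along $e$ takes time $\tau_e/\lambda_x$, where $\lambda_x=1$ if $x$ is infected and $\lambda_x=\lambda$ if $x$ is protected. Besides the marks and the snapshot, the observer learns which neighbor woke each woken protector.

**Theorem 3.** *In this model there are a polynomial-time estimator $\hat v_t$ and $C=C(\Delta,\lambda)$ such that, for every finite connected graph with degrees at most $\Delta$, every $p\in(0,1/2]$, every source and every integer $k\ge1$,*

$$P\Big(\sup_{0\le t\le\infty}d(\hat v_t,v^*)\ge k\Big)\le C\,p^{-5}\,e^{-p^2k/C}.$$

## IV. PROOF OF THEOREMS

### A. Proof of Theorem 1

We use three lemmas, proved in Section V. Paths are self-avoiding throughout. The first lemma is a standard bound on the spreading speed.

**Lemma 1.** *Fix a node $u$, integers $m\ge1$ and $\ell\ge0$, and $a>0$.*

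*(i) With probability at least $1-e^{-m}$, every path from $u$ with at least $m$ edges has delay greater than $\sigma m$.*

*(ii) With probability at least $1-2(2\Delta)^\ell e^{-a/2}$, every path from $u$ with at most $\ell$ edges has delay at most $a$.*

The second shows that the readings measure differences of arrival times. Put $T_t(x)=\min(T(x),t)$.

**Lemma 2.** *Let $\nu$ be deterministic with sum zero and $\|\nu\|^2\le\eta$, and let $\theta$ be its current. For every $a>0$,*

$$P\Big(\sup_t\Big|\sum_{(x,y)}\theta(x,y)Y_t(x,y)-\langle T_t,\nu\rangle\Big|\ge a\Big)\le5K\exp\Big(-\frac{a\rho}{K\sqrt\eta}\Big).$$

The third shows that the information makes almost no electrical progress toward $o$.

**Lemma 3.** *For integers $r\ge0$ and $j\ge1$, and $a>0$,*

$$P\Big(\exists\, v\in I:\ d(v^*,v)\ge j,\ \max_{B(v,r)}g_{v^*,r}\ge a\Big)\le\frac{4q^r}{pa}+\frac{8r^2\Delta^rq^j}{a}.$$

Let $F_j$ be the event that, at some time $t$, the source fails to beat some $v\in I_t$ with $d(v^*,v)=j$. Put $r=\lfloor\varepsilon j\rfloor\le j/2$. We bound $P(F_j)$ by considering the two kinds of pairs.

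*(i) Thick pairs.* Consider the following events.

- Every node $y$ with $d(v^*,y)\ge j/2$ has $T(y)>\sigma j/2$. By Lemma 1(i), this fails with probability at most $e^{-j/2}$.
- Every $y\in B(v^*,r)$ has $T(y)\le\sigma j/4$. By Lemma 1(ii) and (4), this fails with probability at most $2(2\Delta)^re^{-\sigma j/8}\le2e^{-\sigma j/16}$.
- For every $v$ at distance $j$ that forms a thick pair with $v^*$, the deviation in Lemma 2 for $\nu=\mu_{v,r}-\mu_{v^*,r}$ stays below $\sigma j/4$. By (4), this fails with probability at most $\Delta^j\cdot5Ke^{-j(1+\ln\Delta)}=5Ke^{-j}$.

Suppose all three hold, and let $v\in I_t$ be such a node. Then $t\ge T(v)>\sigma j/2$. Hence $T_t\ge\sigma j/2$ on $B(v,r)$, while $T_t\le\sigma j/4$ on $B(v^*,r)$. It follows that $\langle T_t,\nu\rangle\ge\sigma j/4$. The score is therefore positive, and $v^*$ beats $v$.

*(ii) Thin pairs.* Suppose that $v\in I$ is at distance $j$, forms a thin pair with $v^*$, and is not beaten by $v^*$. Then $h_r(v)\le h_r(v^*)$, so (3) gives

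$$\langle g_{v^*,r},\mu_{v,r}\rangle>\eta/2.$$

Since $\mu_{v,r}$ is a probability measure on $B(v,r)$, the event of Lemma 3 occurs with $a=\eta/2$. By (4) we have $q^r\le2e^{-p\varepsilon j}$ and $r^2\Delta^r\le(e\Delta)^r\le e^{pj/2}$. The probability of that event is thus at most

$$\frac{16e^{-p\varepsilon j}}{p\eta}+\frac{16e^{-pj/2}}{\eta}\le\frac{32e^{-p\varepsilon j}}{p\eta}.$$

As $p\varepsilon\le\sigma/16$ and $p\eta\le1$, the two cases give $P(F_j)\le(5K+35)e^{-p\varepsilon j}/(p\eta)$. Summing over $j$,

$$P\Big(\bigcup_{j\ge k}F_j\Big)\le\frac{2(5K+35)}{p^2\varepsilon\eta}\,e^{-p\varepsilon k}.\tag{6}$$

Outside this union, the maximum in (5) is less than $k$ for $u=v^*$, at every time. It is then also less than $k$ for $u=\hat v_t$. If $d(\hat v_t,v^*)\ge k$, the two nodes would beat each other, which is impossible.

Finally, $\varepsilon$ and $\eta$ are bounded below by positive multiples of $p$ and $p^{2\Delta}$, with factors depending only on $\Delta$. So (6) proves the theorem. ∎

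### B. Proof of Theorem 2

We build a graph in which two distant sources often infect exactly the same set. Constants in this proof may depend on $\Delta$ and $p$. Put

$$b=\Delta-1,\qquad\gamma=bq^2>1,\qquad\kappa=\frac\gamma{\gamma-1},\qquad\alpha_0=\frac q{6\kappa}.$$

For a large integer $k$, let $s$ be the least positive integer such that

$$\alpha:=b^kq^{2k+s}=\gamma^kq^s\le\alpha_0.$$

Then $\alpha>q\alpha_0$ and $s=\Theta(k)$.

**The graph.** Put $D=b^k$. By the theorem of Erdős and Sachs [22], for all $D,\Gamma\ge3$ there is a connected simple $D$-regular graph $H$ with girth at least $\Gamma$ and at most $D^\Gamma$ nodes. We choose $\Gamma$ below.

Replace each node of $H$ by a complete $b$-ary tree of depth $k$. Replace each edge of $H$ by a *link*, a path of $s$ edges joining leaves of the two corresponding trees, using every leaf once. The resulting graph $G$ has maximum degree $\Delta$ and girth at least $\Gamma s$. Distinct tree roots are at distance at least $2k+s$. Call two roots *adjacent* if they correspond to an edge of $H$.

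Call a path *open* if it contains no protector.

**Lemma 4.** *There is an integer $\ell$ with $k\le\ell=O(k\log k)$, not depending on $H$, such that the following holds for every root $u$. With probability at least $q\alpha/2$, an open path joins $u$ to an adjacent root, and all open paths from $u$ have at most $\ell$ edges.*

Let $m=M\ell$, where $M$ is a large integer depending on $\Delta$. Set $\Gamma=\lceil(m+2\ell)/s\rceil=O(\log k)$.

Apply Lemma 1 at $u$ and at its $D\le\Delta^\ell$ adjacent roots. If $M$ is large enough, then with probability $1-o(1)$ as $k\to\infty$, both of the following hold from each of these roots:

- Every path with at most $2\ell$ edges has delay at most $\sigma m$.
- Every path with at least $m$ edges has delay greater than $\sigma m$.

Suppose this event and that of Lemma 4 both occur. Let $v$ be an adjacent root joined to $u$ by an open path, and let $\mathcal C$ be their common component of unmarked nodes. Each $x\in\mathcal C$ is joined to either root by an open path with at most $2\ell$ edges. Any other path with the same endpoints has at least $\Gamma s-2\ell\ge m$ edges, so it is slower. Hence the final infected set is exactly $\mathcal C$, whether the source is $u$ or $v$. All other nodes end up protected, so the two final snapshots agree.

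Now use the same marks and delays for all sources. Call a root *ambiguous* if another root produces the same final snapshot. For large $k$, each root is ambiguous with probability at least $q\alpha/2-o(1)\ge q^2\alpha_0/3$.

Fix the estimator's internal randomness, and group the roots by their final snapshot. In each group, at most one root is at distance less than $k$ from the estimator's output. So the error is at least $k$ for at least half of the ambiguous roots. Taking expectations and averaging over roots, some source has error at least $k$ with probability at least $q^2\alpha_0/6$.

Finally, $2^k\le n\le D^\Gamma(2D+Ds)=e^{O(k\log k)}$. Thus $k=\Omega(\log n/\log\log n)$. ∎

### C. Proof of Theorem 3

Let $T^\circ$ and $I^\circ$ be the arrival times and final infected set at equal rates, with the same delays and marks. Since all rates lie in $[1,\lambda]$,

$$T^\circ/\lambda\le T\le T^\circ.\tag{7}$$

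If $x\in I$, then $T(x)$ is the total of the delays $\tau_e$ along a path with no protector after $v^*$. By (7), that path must be the minimizing path for $T^\circ(x)$. Hence $I\subseteq I^\circ$, and Lemma 3 remains true.

Use the estimator (5) with the readings

$$Y_t(x,y)=\frac{\mathbb I\{y\text{ is a protector woken by $x$ by time }t\}}{p\lambda_x},$$

taken to be zero if $x$ is unreached. These are observable, because the state of $x$ determines $\lambda_x$. In (4), replace $\rho$ by $p$ and $\sigma$ by $\sigma/\lambda$.

We show in Section V-B that Lemma 2 holds for these readings with $\rho=p$. By (7), the first two events in the thick case have the stated probability bounds with $\sigma/\lambda$ in place of $\sigma$. The rest of the proof of (6) is unchanged. Now $\eta$ is a multiple of $p^2$, which gives the factor $p^{-5}$. ∎

## V. PROOF OF LEMMAS

### A. Proof of Lemma 1

There are at most $\Delta^m$ paths from $u$ with exactly $m$ edges. Each has delay at most $\sigma m$ with probability at most $(\sigma m)^m/m!\le(e\sigma)^m$. Since $\Delta e\sigma=e^{-1}$, part (i) follows by considering the first $m$ edges of a path.

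There are at most $2\Delta^\ell$ paths from $u$ with at most $\ell$ edges. As $\mathbb E e^{\tau_e/2}=2$, each has delay above $a$ with probability at most $2^\ell e^{-a/2}$. This proves (ii). ∎

### B. Proof of Lemma 2

Let $N_t(x,y)$ indicate that $y$ is reached by time $t$ and has parent $x$. We first check that

$$Y_t(x,y)=N_t(x,y)\,\mathbb I\{J(x,y)\}/\rho_y.\tag{8}$$

On $J(x,y)$, no other neighbor of $y$ has the same final state as $x$. This remains true if one of the neighbors is the source. If $y\ne v^*$, then $y$ copies its parent, so it takes the state of $x$ exactly when its parent is $x$. If $y=v^*$, both sides of (8) vanish.

We now treat the randomness of the delays and of the marks separately.

**Step 1: the delays.** By memorylessness, each oriented edge from a reached to an unreached node fires at rate one. So the counting process $N_t(x,y)$ has compensator

$$A_t(x,y)=\int_0^t\mathbb I\{T(x)\le z<T(y)\}\,dz=\big(T_t(y)-T_t(x)\big)_+.$$

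Antisymmetry of $\theta$ and (2) give

$$\sum_{(x,y)}\theta(x,y)A_t(x,y)=\langle T_t,\nu\rangle,\qquad A_t(x,y)+A_t(y,x)\le\tau_{xy}.\tag{9}$$

Take $w=\pm\theta/\sqrt{2\eta}$, so that $\sum_{e\in E}w_e^2\le1/2$. No two edges fire simultaneously. Hence

$$Z_t=\exp\Big(\sum_{(x,y)}\big[wN_t-(e^w-1)A_t\big](x,y)\Big)$$

is a nonnegative martingale with $Z_0=1$, the usual exponential martingale of a counting process [23]. Since $e^w-1-w\le w^2$ for $|w|\le1$, (9) implies

$$\sum_{(x,y)}\big[w(N_t-A_t)\big](x,y)\le\ln Z_t+\sum_{e\in E}w_e^2\tau_e.$$

For $z>0$, the maximal inequality gives $P(\sup_t\ln Z_t\ge z)\le e^{-z}$. Also,

$$\mathbb E\exp\Big(\sum_ew_e^2\tau_e\Big)=\prod_e(1-w_e^2)^{-1}\le2,$$

so the last sum is at least $z$ with probability at most $2e^{-z}$. Using both signs of $w$,

$$P\Big(\sup_t\Big|\sum_{(x,y)}\theta(x,y)N_t(x,y)-\langle T_t,\nu\rangle\Big|\ge2z\sqrt{2\eta}\Big)\le6e^{-z}.\tag{10}$$

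**Step 2: the marks.** Condition on the delays. By (8),

$$\sum_{(x,y)}\big[\theta(Y_t-N_t)\big](x,y)=\sum_{y\ne v^*:\ T(y)\le t}\xi_y,$$

where

$$\xi_y=\theta(\mathrm{par}(y),y)\Big(\frac{\mathbb I\{J(\mathrm{par}(y),y)\}}{\rho_y}-1\Big).$$

The variable $\xi_y$ has mean zero and depends only on the marks in $B(y,1)$. It lies in an interval of length $l_y\le|\theta(\mathrm{par}(y),y)|/\rho$. Each edge is a parent edge at most once, so $\sum_yl_y^2\le\eta/\rho^2$.

Greedily split $V$ into $K$ classes, each with pairwise distances at least three. Within a class the $\xi_y$ are independent. Order them by $T(y)$. Hoeffding's maximal inequality [21] states that some partial sum has absolute value at least $a'$ with probability at most $2\exp(-2a'^2/\sum l_y^2)$.

Take $a'=a/(2K)$ and put $\zeta=a\rho/(K\sqrt\eta)$. A union bound over the classes gives

$$P\Big(\sup_t\Big|\sum_{(x,y)}\big[\theta(Y_t-N_t)\big](x,y)\Big|\ge a/2\Big)\le2Ke^{-\zeta^2/2}\le4Ke^{-\zeta}.$$

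In (10), take $z=a/(4\sqrt{2\eta})$, which is at least $\zeta$. Since $6+4K\le5K$, the lemma follows.

**The readings of Theorem 3.** Reveal the mark of a node only when that node is reached. The event that $x$ reaches $y$ and $y$ is a protector then has intensity $p\lambda_x\,\mathbb I\{T(x)\le t<T(y)\}$. Define $A_t$ from the actual arrival times; (9) still holds. Take $w=\pm p\theta/\sqrt{2\eta}$ and use the martingale

$$Z_t=\exp\Big(\sum_{(x,y)}\Big[wY_t-p\lambda_x\big(e^{w/(p\lambda_x)}-1\big)A_t\Big](x,y)\Big).$$

Its coefficients are predictable, since $\lambda_x$ is known once $x$ is reached. Moreover, $|w|/(p\lambda_x)\le1$, so

$$p\lambda_x\big(e^{w/(p\lambda_x)}-1\big)-w\le w^2/p,\qquad\sum_ew_e^2/p\le1/2.$$

Step 1 therefore gives (10) with $Y_t$ in place of $N_t$ and threshold $2z\sqrt{2\eta}/p$. This implies the bound of Lemma 2 with $\rho=p$. ∎

### C. Proof of Lemma 3

Let $g=g_{v^*,r}$ and $f=\min(g,a)$. Both are deterministic and vanish on $B(v^*,r)$. Across each edge, the increment of $f$ has the sign of the increment of $g$ and is no larger in absolute value. Hence

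$$\mathcal E(f)\le\langle f,Lg\rangle=\langle f,\mathbf 1_o-\mu_{v^*,r}\rangle=f(o)\le a.\tag{11}$$

Let $v$ be as in the statement. We distinguish two cases.

*(i) $f(v)\ge a/2$.* Define

$$W=\sum_{y\in I\setminus\{v^*\}}q^{-\mathrm{dep}(y)}\big(f(y)-f(\mathrm{par}(y))\big)^2.$$

By (1) and (11), $\mathbb EW\le\mathcal E(f)\le a$. Let $x_0=v^*,x_1,\dots,x_l=v$ be the tree path to $v$. All its nodes are infected, and $f(x_i)=0$ for $i\le r$. By Cauchy–Schwarz,

$$f(v)^2\le\Big(\sum_{i>r}q^i\Big)\sum_{i=1}^lq^{-i}\big(f(x_i)-f(x_{i-1})\big)^2\le\frac{q^r}p\,W.$$

This case thus forces $W\ge pa^2/(4q^r)$, which has probability at most $4q^r/(pa)$.

*(ii) $f(v)<a/2$.* Some $y\in B(v,r)$ has $f(y)=a$, so $r\ge1$. A shortest path from $v$ to $y$ contains an edge across which $f$ changes by at least $a/(2r)$. By (11), $G$ has at most $4r^2/a$ such edges. Therefore $v$ belongs to a deterministic set of at most $8r^2\Delta^r/a$ nodes. By (1), each member at distance at least $j$ from $v^*$ is infected with probability at most $q^j$.

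Adding the two bounds proves the lemma. ∎

### D. Proof of Lemma 4

Condition on $u$ being unmarked, which has probability $q$.

**Reaching another root.** Each of the $D$ adjacent roots is joined to $u$ by a direct path of $2k+s$ edges. Let $X$ count the open ones, so $\mathbb EX=\alpha$. At most $Db^{k-i}$ ordered pairs of these paths share exactly $i$ edges, and such a pair is open with probability $q^{2(2k+s)-i}$. Thus

$$\mathbb E[X(X-1)]\le\alpha^2\sum_{i\ge0}(bq)^{-i}\le\kappa\alpha^2.$$

It follows that $P(X\ge1)\ge\alpha-\kappa\alpha^2$.

**Excluding long paths.** Define $\beta>0$ by $q^{-\beta}=\gamma$. For $j\ge2$, put $y_j=(1+\beta)^{j-2}$, so that

$$y_j=1+\beta(y_2+\dots+y_{j-1}).\tag{12}$$

Let $j_0\ge2$ be the first index with $y_{j_0}\ge k$. Then $j_0=O(\log k)$.

Measure heights in each tree from the leaves. A path from $u$ first descends to a leaf and crosses a link. Between consecutive links, it climbs to some height $i\in[1,k]$ and descends to one of at most $b^i$ leaves. Call its passage through a tree after the $j$-th link its $j$-th *visit*.

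Suppose an open path crosses $j_0$ links. Stop it at the first node where, for some $j\ge2$, its $j$-th visit has height at least $k-y_j$. This happens by the start of visit $j_0$. For a given $j$, the expected number of open stopped paths is at most the product of the following factors:

- $b^kq^{k+s}$, for the initial descent and the first link.
- $\sum_{i\le k}b^iq^{2i+s}\le\kappa\alpha$, for the first visit and the next link.
- $\sum_{i<k-y_l}b^iq^{2i+s}\le\kappa\alpha\gamma^{-y_l}$, for each visit $l$ with $2\le l<j$ and the next link.
- $q^{k-y_j}$, for the final climb.

By (12), this product equals

$$\alpha(\kappa\alpha)^{j-1}\gamma^{-(y_2+\dots+y_{j-1})}q^{-y_j}=\alpha(\kappa\alpha)^{j-1}/q.$$

Since $\kappa\alpha\le1/2$, the sum over $j\ge2$ is at most $2\kappa\alpha^2/q$.

If no open path from $u$ crosses $j_0$ links, every such path has at most $\ell:=j_0(2k+s)$ edges. The conditional probability of this together with $X\ge1$ is at least $\alpha-3\kappa\alpha^2/q\ge\alpha/2$. ∎

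## VI. CONCLUSION

Under equal-rate exponential spreading, any fixed small density of random passive protectors localizes the source within bounded distance on every finite connected network of bounded degree, provided the anti-information has two versions. The guarantee needs no prior and persists after the spreading ends. With one version and no reports, it fails.

Three questions remain open. First, the optimal error radius lies between the orders $p^{-1}$ and $p^{-2}$, up to logarithms. Second, Theorem 2 excludes bounded distance error for one version under independent placement, but not confidence sets of bounded size or placements adapted to the graph. Third, our proofs do not cover non-exponential delays or anti-information slower than the information.

## REFERENCES

[1] J. Choi, S. Moon, J. Shin and Y. Yi. Information source localization with protector diffusion in networks. *Journal of Communications and Networks*.

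[2] D. Shah and T. Zaman. Rumors in a network: Who's the culprit? *IEEE Transactions on Information Theory*, 57(8), 2011.

[3] D. Shah and T. Zaman. Finding rumor sources on random trees. arXiv:1110.6230.

[4] J. Khim and P.-L. Loh. Confidence sets for the source of a diffusion in regular trees. arXiv:1510.05461.

[5] S. Bubeck, L. Devroye and G. Lugosi. Finding Adam in random growing trees. arXiv:1411.3317.

[6] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin and S. Têtu. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. Preprint, 2024.

[7] K. Zhu and L. Ying. A robust information source estimator with sparse observations. arXiv:1309.4846.

[8] K. Zhu and L. Ying. Source localization in networks: Trees and beyond. arXiv:1510.01814.

[9] L. Devroye, G. Lugosi and N. Maitra. Finding Adam in noisy trees. arXiv:2607.18201.

[10] R. Goenka, P. Keevash and T. Przybyłowski. Source localisation in simple random walks. arXiv:2601.10624.

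[11] Q. Dawkins, T. Li and H. Xu. Diffusion source identification on networks with statistical confidence. In *Proc. ICML*, 2021.

[12] P. C. Pinto, P. Thiran and M. Vetterli. Locating the source of diffusion in large-scale networks. *Physical Review Letters*, 109, 2012.

[13] A. Sridhar, T. Routtenberg and H. V. Poor. Quickest inference of susceptible-infected cascades in sparse networks. arXiv:2302.05418.

[14] S. Savage, D. Wetherall, A. Karlin and T. Anderson. Practical network support for IP traceback. In *Proc. ACM SIGCOMM*, 2000.

[15] M. Adler. Trade-offs in probabilistic packet marking for IP traceback. *Journal of the ACM*, 52(2), 2005.

[16] V. Sidoravicius and A. Stauffer. Multi-particle diffusion limited aggregation. *Inventiones Mathematicae*, 218, 2019.

[17] E. Candellero and A. Stauffer. Coexistence of competing first passage percolation on hyperbolic graphs. arXiv:1810.04593.

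[18] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20(4), 1992.

[19] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42(3), 2006.

[20] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[22] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 1963.

[23] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
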